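# Saddle Points Obstruct Adversarial Surrogate Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For a convex loss, an adversarial surrogate risk bound can vanish with the excess surrogate risk only if the optimal attack places no mass on *ties*, the inputs at which both labels are equally likely. This paper asks whether an arbitrarily weak adversary can create ties in smooth data that has none. We show that saddle points of the conditional probability force this to happen. If the two classes are exchanged by reversing $k\le3$ coordinates, one saddle makes convex losses inconsistent at every small Euclidean radius $\epsilon$, by at least a multiple of $\epsilon^{2k/3}$, in any ambient dimension. A pair of Gaussians shows that both the exponent and the restriction on $k$ are sharp. Without symmetry, in dimension at most seven, every nondegenerate critical point causes inconsistency for some class prior.

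## 1 Introduction

Adversarial training (Madry et al., 2018) minimizes the worst value of a loss over a ball around each input. The loss is usually convex, while the quantity of interest is the adversarial classification risk. A *surrogate risk bound* connects the two by controlling the excess classification risk with the excess surrogate risk.

No convex loss has a vanishing bound for all distributions (Meunier et al., 2022). For a fixed absolutely continuous distribution, Frank (2024b, 2025) showed that the deciding object is the conditional probability $\eta^*$ under an optimal attack. Her bounds deteriorate as $\eta^*$ concentrates near $1/2$, and they acquire an additive error when $\eta^*$ has an atom there.

These results do not say where atoms come from. In the standard examples, the two classes coincide, or the conditional probability jumps, or the adversary is strong enough to move the classes onto each other. Inconsistency is therefore regarded as atypical, and one might expect it to disappear for smooth densities and small radii. We ask:

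*Which features of a smooth distribution force an arbitrarily weak adversary to create ties, and how much mass is tied?*

We find a topological obstruction at the critical points of the conditional probability.

**Our Contributions:**

- For classes that are mirror images in $k\le3$ coordinates, a saddle produces tied mass of order at least $\epsilon^{2k/3}$ (Theorem 2). The hypothesis is stable under perturbations that preserve the symmetry.
- For the problem of detecting the sign of a Gaussian correlation from $k$ pairs, the tied mass has exactly this order when $k\le3$. It is zero when $k\ge4$, and we then determine the order of the best surrogate bound for every consistent convex loss (Theorem 3).
- In dimension $d\le7$, with no symmetry, an isolated critical point of nonzero degree gives $\eta^*$ an atom of mass at least a multiple of $\epsilon^{d/3}$ (Theorem 4).

Section 6 compares these results with earlier work.

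## 2 Background and Preliminaries

### 2.1 Adversarial Risks

The classes $-1$ and $+1$ are described by measures $\mathbb P_0,\mathbb P_1$ on $\mathbb R^d$, with densities $p_0,p_1$ and combined mass one. Set $\eta=p_1/(p_0+p_1)$. Throughout, the norm is Euclidean and $\epsilon>0$.

Let $S_\epsilon(g)$ and $I_\epsilon(g)$ be the supremum and infimum of $g$ over closed $\epsilon$-balls, and let $A^\epsilon=\{S_\epsilon(\mathbf 1_A)=1\}$. For Borel $A$ and $f$, define

$$R^\epsilon(A)=\mathbb P_1((A^C)^\epsilon)+\mathbb P_0(A^\epsilon),\qquad R^\epsilon_\phi(f)=\int S_\epsilon(\phi(f))\,d\mathbb P_1+\int S_\epsilon(\phi(-f))\,d\mathbb P_0 .$$

Write $R^\epsilon(f)=R^\epsilon(\{f>0\})$, and let $R^\epsilon_*$ and $R^\epsilon_{\phi,*}$ be the infima. Minimizers of $R^\epsilon$ are *adversarial Bayes classifiers*. The set $\{\operatorname{dist}(\cdot,A)=\epsilon\}$ is Lebesgue null, so up to null sets $A^\epsilon$ depends only on the closure of $A$.

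**Assumption 1.** The loss $\phi$ is convex and non-increasing, tends to $0$ at $+\infty$, and is differentiable at $0$ with $\phi'(0)<0$.

The last condition characterizes standard consistency among convex losses (Bartlett et al., 2006). Define

$$C_\phi(\eta,\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),\quad C^*_\phi(\eta)=\inf_\alpha C_\phi(\eta,\alpha),\quad \Psi(\theta)=\phi(0)-C_\phi^*\big(\tfrac{1+\theta}2\big).$$

The function $\Psi$ is non-decreasing and positive on $(0,1]$.

### 2.2 Optimal Attacks

**Theorem 1** (Frank and Niles-Weed, 2024, Theorem 9 and Lemma 24). *There are a Borel function $\hat\eta:\mathbb R^d\to[0,1]$, measures $\mathbb P_0^*,\mathbb P_1^*$, and couplings $\gamma_i^*$ of $\mathbb P_i$ and $\mathbb P_i^*$ supported on $\{\|\mathbf z-\mathbf z'\|\le\epsilon\}$ with the following properties. Let $\mathbb P^*=\mathbb P_0^*+\mathbb P_1^*$ and $\eta^*=d\mathbb P_1^*/d\mathbb P^*$.*

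1. *$\hat\eta=\eta^*$ $\mathbb P^*$-a.e.*
2. *$I_\epsilon(\hat\eta)(\mathbf z)=\hat\eta(\mathbf z')$ $\gamma_1^*$-a.e., and $S_\epsilon(\hat\eta)(\mathbf z)=\hat\eta(\mathbf z')$ $\gamma_0^*$-a.e.*
3. *$R^\epsilon_{\phi,*}=\int C_\phi^*(\eta^*)\,d\mathbb P^*$ for every $\phi$.*

The same attack is optimal for every class prior. For $c\in(0,1)$, let

$$R_c^\epsilon(A)=(1-c)\,\mathbb P_1((A^C)^\epsilon)+c\,\mathbb P_0(A^\epsilon).$$

**Lemma 1.** *Both $\{\hat\eta>c\}$ and $\{\hat\eta\ge c\}$ minimize $R^\epsilon_c$, and the minimum is*

$$R^\epsilon_{c,*}=\int\big(\min(\eta^*,c)-c\,\eta^*\big)\,d\mathbb P^*.\tag{1}$$

*Any two minimizers $A,A'$ satisfy $\mathbb P_1\big((A^C)^\epsilon\,\triangle\,(A'^C)^\epsilon\big)\le\mathbb P^*(\eta^*=c)$.*

*Proof.* Integrating over the couplings gives

$$R_c^\epsilon(A)\ge\int\big((1-c)\eta^*\mathbf 1_{A^C}+c(1-\eta^*)\mathbf 1_A\big)\,d\mathbb P^*,$$

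and the right side is at least the integral in (1). By Theorem 1, both inequalities are equalities for the two superlevel sets. They are therefore equalities for every minimizer $A$.

Thus $\mathbf 1_{(A^C)^\epsilon}(\mathbf z)=\mathbf 1_{A^C}(\mathbf z')$ $\gamma_1^*$-a.e., and $A$ agrees with $\{\eta^*>c\}$ $\mathbb P^*$-a.e. outside $\{\eta^*=c\}$. The last claim follows. ∎

By (1), the law of $\eta^*$ does not depend on the choices in Theorem 1.

### 2.3 Surrogate Risk Bounds

For a given distribution and radius, the best surrogate risk bound is

$$\Gamma_\phi(\delta)=\sup\{R^\epsilon(f)-R^\epsilon_*:\ R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}\le\delta\}.$$

The *consistency gap* is $\operatorname{gap}(\epsilon)=\lim_{\delta\downarrow0}\Gamma_\phi(\delta)$. It vanishes exactly when $\phi$ is adversarially consistent for the distribution. Both quantities are controlled by

$$h(z)=\mathbb P^*(|\eta^*-\tfrac12|\le z).$$

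**Lemma 2.** *Under Assumption 1:*

1. *$\Gamma_\phi(\delta)\le\delta/\Psi(2z)+(\frac12+z)h(z)$ for $z\in(0,\frac12]$.*
2. *$\Gamma_\phi(\delta)\ge h(z)/2$ if $z\in[0,\frac12)$ and $\delta>\Psi(2z)h(z)$.*

*In particular, $\operatorname{gap}(\epsilon)=\frac12\mathbb P^*(\eta^*=\frac12)$ for every such loss.*

The first bound is essentially Theorem 10 of Frank (2025). The second adapts the inconsistency argument of Frank (2024b). Appendix A proves the form stated here.

## 3 Main Results

Write $\mathbf z=(\mathbf x,\mathbf y)\in\mathbb R^{d-k}\times\mathbb R^k$ and $\sigma(\mathbf x,\mathbf y)=(\mathbf x,-\mathbf y)$.

**Definition 1.** A distribution is *$k$-symmetric* if $p_0=p_1\circ\sigma$. A *saddle* of such a distribution is a point $(\mathbf x,\mathbf 0)$ near which $p_1$ is positive and $C^2$, at which $\nabla\eta=\mathbf 0$, and at which the $k\times(d-k)$ matrix $\nabla_{\mathbf x}\nabla_{\mathbf y}\eta$ has rank $k$.

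Since $\eta(\mathbf x,\mathbf 0)=1/2$, a saddle is a transversal zero of $\mathbf x\mapsto\nabla_{\mathbf y}\eta(\mathbf x,\mathbf 0)$. Saddles therefore persist under $C^2$-small perturbations that preserve the symmetry.

**Theorem 2.** *Let $1\le k\le3$, and let $d$ be arbitrary. If a $k$-symmetric distribution has a saddle, then there are $\theta,\epsilon_0>0$ for which*

$$\operatorname{gap}(\epsilon)\ge\theta\,\epsilon^{2k/3}\qquad\text{for all }\epsilon\in(0,\epsilon_0).$$

Among smooth $k$-symmetric distributions with $d\ge2k$, inconsistency at all small radii thus occurs on a nonempty open set.

The case $d=2$, $k=1$ gives the intuition. The Bayes boundary near the saddle is a cross, and the adversary charges roughly $\epsilon$ per unit length of boundary. It pays to open the cross by joining two opposite quadrants, and by symmetry the two ways of doing so have equal risk. Opening it at scale $\ell$ saves about $\epsilon\ell$ and costs about $\ell^4$ in standard risk. The two optimal classifiers should then disagree on a region of diameter $\epsilon^{1/3}$.

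The next result shows that Theorem 2 is sharp in two respects. The constants in $\asymp$ depend only on $k$ and $\rho$.

**Theorem 3.** *Fix $\rho\in(0,1)$ and let $d=2k$. Suppose the labels are equally likely and that, given the label $\pm1$, the pairs $(x_i,y_i)$ are independent standard bivariate Gaussians with correlation $\pm\rho$.*

1. *If $k\le3$, then $\operatorname{gap}(\epsilon)\asymp\epsilon^{2k/3}$ as $\epsilon\to0$.*
2. *If $k\ge4$ and $\epsilon\le\frac{\rho}{250}\sqrt{(1-\rho^2)(k-4+\rho^2)}$, then $\operatorname{gap}(\epsilon)=0$. Moreover, for every loss satisfying Assumption 1 and all $z\in(0,\frac12]$,*

$$h(z)\asymp z\qquad\text{and}\qquad\Gamma_\phi\big(z\Psi(2z)\big)\asymp z.$$

These densities are analytic, and the standard Bayes classifier $\{\mathbf x\cdot\mathbf y>0\}$ is unique for every $k$. Even so, convex losses are inconsistent with three pairs and consistent with four.

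For $k\ge4$, the best bound has order $\delta^{1/3}$ for the logistic and exponential losses, and $\delta^{1/2}$ for the hinge loss. For comparison, inserting $h(z)\asymp z$ into Theorem 11 of Frank (2025) gives $\delta^{1/4}\sqrt{\log(1/\delta)}$ for the logistic loss.

Symmetry places the atom of $\eta^*$ at $1/2$. In low dimensions, an atom exists without it. Below, $\deg$ is the Brouwer degree.

**Theorem 4.** *Let $d\le7$, let $\Omega$ be bounded and open, and let $p_0,p_1$ be positive and $C^2$ near $\overline\Omega$. Assume that $\nabla\eta\ne\mathbf 0$ on $\partial\Omega$ and $\deg(\nabla\eta,\Omega,\mathbf 0)\ne0$. Let $J\supset\eta(\overline\Omega)$ be an open interval with $\overline J\subset(0,1)$.*

*Then there are $\theta,\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0)$, some $c\in J$ satisfies*

$$\mathbb P^*(\eta^*=c)\ge\theta\,\epsilon^{d/3}.$$

To interpret the conclusion, change the class prior by passing to the distribution proportional to $(c\,\mathbb P_0,(1-c)\mathbb P_1)$. The reweighted attack satisfies Theorem 1 with an increasing function of $\hat\eta$, and its ties are the points where $\eta^*=c$. By Lemma 2, the new distribution has a consistency gap of at least $c(1-c)\theta\epsilon^{d/3}$. The value $c$ may depend on $\epsilon$.

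### Examples

**Example 1** (Nondegenerate critical points). A small ball around a nondegenerate critical point $\mathbf z_0$ of $\eta$ has degree $\pm1$. For $d\le7$, Theorem 4 therefore produces atoms whose locations converge to $\eta(\mathbf z_0)$.

**Example 2** (Unequal covariances). Let the classes be Gaussians in dimension $d\le7$ with $\Sigma_0-\Sigma_1$ invertible. The log-likelihood ratio is a quadratic with a nondegenerate critical point. So at every small radius, convex losses are inconsistent for some prior. Such pairs form an open dense set of Gaussian pairs. The equal-variance example of Frank (2025), in which $\eta^*$ has no atoms, lies outside this set.

## 4 Proof of Theorems 2 and 4

Both proofs magnify an optimal classifier until the adversarial risk becomes a perimeter. If too little mass is tied, the normals to the magnified boundaries yield a vector field that cannot exist for topological reasons.

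Convergence of sets always means convergence of their indicators in $L^1_{\rm loc}$.

### 4.1 Blow-up Limits

**Definition 2.** Let $g$ be continuous. A set $E$ of locally finite perimeter is *$g$-minimal* if

$$\int\chi\,d|D\mathbf 1_E|\le\int\chi\,d|D\mathbf 1_F|+\int\chi g\,(\mathbf 1_E-\mathbf 1_F)+\int_{E\triangle F}\|\nabla\chi\|\tag{2}$$

for every $F$ of locally finite perimeter and every nonnegative $\chi\in C^1_c(\mathbb R^d)$.

Taking $\chi=1$ near $E\triangle F$ shows that $E$ minimizes $\operatorname{Per}(E)-\int_Eg$ under compactly supported changes.

**Lemma 3.** *Let $p_0,p_1$ be continuous and positive near $\mathbf z_\infty$, and set $L=\log(p_1/p_0)$. Suppose that $\mathbf z_n\to\mathbf z_\infty$, $\ell_n\to0$ and $\omega_n=\epsilon_n/\ell_n\to0$. Let $A_n$ minimize $R^{\epsilon_n}_{c_n}$, and define*

$$E_n=\frac{A_n-\mathbf z_n}{\ell_n},\qquad G_n(\mathbf w)=\frac1{2\omega_n}\Big(L(\mathbf z_n+\ell_n\mathbf w)-\log\frac{c_n}{1-c_n}\Big).$$

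1. *If $G_n\to g$ locally uniformly, then along a subsequence $E_n\to E$ and $(E_n^C)^{\omega_n}\to E^C$, where $E$ is $g$-minimal.*
2. *If $G_n\to+\infty$ locally uniformly on an open set $O$, then $\mathbf 1_{E_n}\to1$ in $L^1_{\rm loc}(O)$. If instead $G_n\to-\infty$, the limit is $0$.*

**Lemma 4.**

1. *If $E_n$ is $g_n$-minimal and $g_n\to g$ locally uniformly, then a subsequence converges to a $g$-minimal set.*
2. *If $g$ is affine and not identically zero, then every $g$-minimal set equals $\{g>0\}$ a.e.*

See Appendices B and C for the proofs. We also use the classical theory of almost minimizers of perimeter. Here $\partial E$ denotes the support of $|D\mathbf 1_E|$.

**Theorem 5** (Maggi, 2012, Theorems 26.5, 26.6 and 28.1; Simons, 1968; Giusti, 1984, Chapter 17).

1. *The boundary of a $g$-minimal set is a $C^1$ hypersurface outside a closed singular set. This set is empty if $d\le7$, and has Hausdorff dimension at most $d-8$ otherwise.*
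2. *Suppose that the sets in Lemma 4(1) converge to a half-space whose boundary contains $\mathbf 0$, and that $\mathbf 0\in\partial E_n$. Then $\mathbf 0$ is eventually a regular point of $\partial E_n$, and the inner normals there converge to that of the half-space.*
3. *If $d\le7$, every $0$-minimal set is $\emptyset$, $\mathbb R^d$ or a half-space.*

### 4.2 Proof of Theorem 2

Suppose the theorem fails. Then there are $\epsilon_n\to0$ for which $\mathbb P^*(\eta^*=1/2)=o(\ell_n^{2k})$, where $\ell_n=(2\epsilon_n)^{1/3}$. Let $A_n$ be an adversarial Bayes classifier. By symmetry, so is $A_n'=\sigma(A_n^C)$.

**Choosing the center.** Fix a neighborhood of the saddle on which $p_1$ is bounded below. Let $X_n$ be its intersection with $(A_n^C)^{\epsilon_n}\triangle(A_n'^C)^{\epsilon_n}$. Lemma 1 gives $|X_n|=o(\ell_n^{2k})$.

By the implicit function theorem, the nearby saddles form a graph $\boldsymbol\zeta(\boldsymbol\xi)$ over a small closed ball in a subspace of dimension $d-2k$. When $d=2k$, this graph is one point. Uniformly in $\mathbf z$,

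$$\int e^{-\|\mathbf z-\boldsymbol\zeta(\boldsymbol\xi)\|/\ell_n}\,d\boldsymbol\xi\le C\ell_n^{d-2k}.$$

By Fubini's theorem, some saddle $\mathbf z_n$ on the graph satisfies

$$\int_{X_n}e^{-\|\mathbf z-\mathbf z_n\|/\ell_n}\,d\mathbf z=o(\ell_n^d).$$

Hence $(X_n-\mathbf z_n)/\ell_n\to\emptyset$. Along a subsequence, $\mathbf z_n$ converges to a saddle $\mathbf z_\infty$.

**The limit.** Apply Lemma 3 with $c_n=1/2$, noting that $2\omega_n=\ell_n^2$. The function $L$ is odd in $\mathbf y$, and both $L$ and $\nabla L$ vanish at $\mathbf z_n$. Therefore

$$G_n\to Q,\qquad Q(\mathbf x,\mathbf y)=M\mathbf x\cdot\mathbf y,$$

where $M=\nabla_{\mathbf x}\nabla_{\mathbf y}L(\mathbf z_\infty)$ has rank $k$. Along a subsequence, the blow-ups of $A_n$ converge to a $Q$-minimal set $E$, and those of $A_n'$ converge to $\sigma(E^C)$. The convergence of the dilated sets in Lemma 3(1) and the choice of $\mathbf z_n$ give

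$$E=\sigma(E^C)\quad\text{a.e.}\tag{3}$$

In particular, $E$ has density $1/2$ at every point $(\mathbf x,\mathbf 0)$, so these points lie in $\partial E$.

**A regular slice.** The space $\ker M$ has dimension $d-2k$, which exceeds $d-8$ because $k\le3$. By Theorem 5(1), the orthogonal projection of the singular set onto $\ker M$ misses some point $\boldsymbol\xi$. The plane

$$\Pi=\{(\boldsymbol\xi+\mathbf x,\mathbf 0):\ \mathbf x\perp\ker M\}$$

then consists of regular boundary points.

The inner unit normal of $E$ is continuous on $\Pi$. By (3), it is fixed by $-\sigma$, so it has the form $(\mathbf 0,\boldsymbol\nu)$. Using $\mathbf m=M\mathbf x$ as a coordinate on $\Pi$, we obtain a continuous unit vector field $\boldsymbol\nu(\mathbf m)$ on $\mathbb R^k$.

**The normal at infinity.** Let $\mathbf z\in\Pi$ have coordinate $\mathbf m\ne\mathbf 0$, and set $\mu=\|\mathbf m\|^{-1/2}$. By scaling, $(E-\mathbf z)/\mu$ is $g$-minimal for

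$$g(\mathbf x',\mathbf y')=\mu\,Q\big(\mathbf z+\mu(\mathbf x',\mathbf y')\big)=\frac{\mathbf m}{\|\mathbf m\|}\cdot\mathbf y'+\mu^3Q(\mathbf x',\mathbf y').$$

Suppose that $\|\mathbf m\|\to\infty$ and $\mathbf m/\|\mathbf m\|\to\mathbf e$. By Lemma 4, these sets converge to $\{\mathbf e\cdot\mathbf y'>0\}$. Theorem 5(2) gives $\boldsymbol\nu(\mathbf m)\to\mathbf e$.

Thus $\boldsymbol\nu(\mathbf m)\cdot\mathbf m>0$ on every large sphere. By Brouwer's theorem, $\boldsymbol\nu$ has a zero. This contradicts $\|\boldsymbol\nu\|=1$. ∎

### 4.3 Proof of Theorem 4

Suppose the theorem fails. Then along some sequence $\epsilon_n\to0$,

$$m_n=\sup_{c\in J}\mathbb P^*(\eta^*=c)=o(\epsilon_n^{d/3}).$$

Choose $\ell_n$ with

$$m_n^{1/d}+\epsilon_n^{1/2}\ll\ell_n\ll\epsilon_n^{1/3}.$$

Let $\hat\eta_n$ be the function of Theorem 1 at radius $\epsilon_n$. Fix any convergent sequence $\mathbf z_n\to\mathbf z_\infty$ in $\overline\Omega$, and put $v_n(\mathbf w)=\hat\eta_n(\mathbf z_n+\ell_n\mathbf w)$.

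**All level sets become flat.** We claim that, for any $c_n\in[0,1]$, the sets $\{v_n>c_n\}$ and $\{v_n\ge c_n\}$ have a common limit along a subsequence. This limit is $\emptyset$, $\mathbb R^d$ or a half-space. If $\nabla\eta(\mathbf z_\infty)\ne\mathbf 0$, any such half-space has inner normal in the direction of $\nabla\eta(\mathbf z_\infty)$.

First let $c_n\in(0,1)$. By Lemma 1, Lemma 3 applies to both sets. Since $\ell_n^3\ll\epsilon_n$, Taylor's theorem gives

$$G_n(\mathbf w)=\mathbf a_n\cdot\mathbf w+b_n+o(1),\qquad\mathbf a_n=\frac{\ell_n^2}{2\epsilon_n}\nabla L(\mathbf z_n),\qquad b_n=G_n(\mathbf 0).$$

After passing to a subsequence, one of two cases occurs.

- *The norm of $(\mathbf a_n,b_n)$ diverges and its direction converges to $(\mathbf a,b)$.* By Lemma 3(2), both sets converge to $\{\mathbf a\cdot\mathbf w+b>0\}$. Since $\ell_n^2\gg\epsilon_n$, this is the only possible case when $\nabla\eta(\mathbf z_\infty)\ne\mathbf 0$.
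- *The sequence $(\mathbf a_n,b_n)$ converges.* By Lemma 3(1), Lemma 4(2) and Theorem 5(3), both limits have the stated form. Also $c_n\to\eta(\mathbf z_\infty)\in J$. Lemma 1 and $m_n=o(\ell_n^d)$ then show that the limits coincide.

Finally, comparison with fixed levels on either side of $J$ shows that $\{v_n=0\}$ and $\{v_n=1\}$ converge to $\emptyset$. This covers $c_n\in\{0,1\}$ and proves the claim.

**A substitute for the gradient.** Let $B$ be the unit ball, and define

$$N_n(\mathbf z)=\int_B\int_B\mathbf w\ \mathbf 1\big[\hat\eta_n(\mathbf z+\ell_n\mathbf w)\ge\hat\eta_n(\mathbf z+\ell_n\mathbf w')\big]\,d\mathbf w\,d\mathbf w'.$$

This is the convolution of a bounded function on $\mathbb R^{2d}$ with an integrable kernel, evaluated at $(\mathbf z,\mathbf z)$. Hence $N_n$ is continuous.

The claim implies that $\sup_c|B\cap\{v_n=c\}|\to0$. So for $\mathbf w'$ uniform on $B$, the volume fraction

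$$\vartheta_n(\mathbf w')=\frac{|B\cap\{v_n\ge v_n(\mathbf w')\}|}{|B|}$$

converges in law to the uniform distribution on $[0,1]$.

Along a subsequence, the superlevel set at a median of $v_n|_B$ converges to a half-space $\{\boldsymbol\nu\cdot\mathbf w>0\}$ with $\|\boldsymbol\nu\|=1$. Every other superlevel set is nested with this one. All their limit points therefore have the form $\{\boldsymbol\nu\cdot\mathbf w>t\}$ with $t\in[-\infty,\infty]$.

If such a set occupies a fraction $\vartheta$ of $B$, its first moment in $B$ is $\beta(\vartheta)\boldsymbol\nu$. The function $\beta$ is continuous on $[0,1]$ and positive on $(0,1)$. Because the claim holds for every sequence of levels, the inner integral in $N_n(\mathbf z_n)$ equals $\beta(\vartheta_n(\mathbf w'))\boldsymbol\nu+o(1)$ uniformly in $\mathbf w'$. Consequently,

$$N_n(\mathbf z_n)\to\Big(|B|\int_0^1\beta\Big)\boldsymbol\nu\ne\mathbf 0.$$

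**The contradiction.** The sequence $\mathbf z_n$ was arbitrary, and the argument applies along any subsequence of radii. By compactness, for large $n$ the field $N_n$ has no zero in $\overline\Omega$ and satisfies $N_n\cdot\nabla\eta>0$ on $\partial\Omega$. The straight-line homotopy gives

$$\deg(\nabla\eta,\Omega,\mathbf 0)=\deg(N_n,\Omega,\mathbf 0)=0,$$

contrary to the hypothesis. ∎

## 5 Proof of Theorem 3

The distribution is $k$-symmetric and the origin is a saddle, so Theorem 2 gives the lower bound in part 1. For the remaining claims, we pair points of opposite classes that can be moved to a common location.

### 5.1 A Pairing Inequality

Use the coordinates $\mathbf u=(\mathbf x+\mathbf y)/\sqrt2$ and $\mathbf v=(\mathbf x-\mathbf y)/\sqrt2$, which $\sigma$ exchanges. Set $r=\|\mathbf u\|$, $s=\|\mathbf v\|$ and $q=r^2-s^2$. With a common constant of proportionality,

$$p_1\propto\exp\Big(-\frac{\|\mathbf z\|^2-\rho q}{2(1-\rho^2)}\Big),\qquad p_0\propto\exp\Big(-\frac{\|\mathbf z\|^2+\rho q}{2(1-\rho^2)}\Big).$$

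The standard Bayes classifier is $\mathcal C=\{r>s\}$, whose boundary is the Simons cone.

For $m\in\{4,8\}$, let $V$ be the normalized gradient of $r^m-s^m$. It is smooth away from the origin. For $m=4$, this is the field used by De Philippis and Paolini (2009) for the classical perimeter. Define

$$T_\pm=\operatorname{id}\pm\epsilon V,\qquad J_\pm=\det DT_\pm,\qquad\tilde p_1=(p_1\circ T_+)J_+,\qquad\tilde p_0=(p_0\circ T_-)J_-.$$

On $\mathcal C$ we have $q(V)\ge0$ and $\mathbf z\cdot V\le(r^m-s^m)/r^{m-1}\le mq/(2r)$. Thus, at points of $\mathcal C$ where $J_\pm>0$,

$$\log\frac{\tilde p_1}{\tilde p_0}=\frac{\rho\,(q+\epsilon^2q(V))-2\epsilon\,\mathbf z\cdot V}{1-\rho^2}+\log\frac{J_+}{J_-}\ \ge\ \frac{q\,(\rho-m\epsilon/r)}{1-\rho^2}+\log\frac{J_+}{J_-}.\tag{4}$$

Call a pair $(W,D)$ of open subsets of $\mathcal C$ *admissible* if:

- $J_\pm>0$ on $D$, and $T_+$ is injective on $D$;
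- $T_+(D)$ is disjoint from $(W^C)^\epsilon$;
- $T_-(D)$ contains almost every point of $W^\epsilon$.

**Lemma 5.** *If $(W,D)$ is admissible, then for every Borel set $A$ and every $c\in(0,1)$,*

$$R^\epsilon_c(A)-R^\epsilon_c(A\cup W)\ge\int_{D\setminus A}\big((1-c)\tilde p_1-c\,\tilde p_0\big).$$

*Proof.* Every point of $T_+(D\setminus A)$ lies in $(A^C)^\epsilon$ but not in $((A\cup W)^C)^\epsilon$. Since $T_-(D\cap A)\subset A^\epsilon$, almost every point of $(A\cup W)^\epsilon\setminus A^\epsilon$ lies in $T_-(D\setminus A)$. Apply the area formula to both images. ∎

**Lemma 6.**

1. *Let $m=8$ and $W=D=\{r^8-s^8>\ell^8\}$. If $\epsilon/\ell$ is small enough, this pair is admissible and $|\log(J_+/J_-)|\le C\epsilon q/r^3$ on $D$, where $C=C(k)$.*
2. *Let $m=4$, $k\ge4$, $W=\mathcal C$ and $D=\mathcal C\cap\{\epsilon r^2<\sqrt{r^6+s^6}\}$. This pair is admissible, $\mathcal C^\epsilon=\{r-s>-\sqrt2\epsilon\}$ a.e., and on $D$,*

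$$\log\frac{J_+}{J_-}\ge\frac{\epsilon q}{r}\Big(\frac{k-4}{r^2}+\frac{\epsilon^2}{3r^4}\Big).\tag{5}$$

See Appendix D for a proof.

### 5.2 The Upper Bound for $k\le3$

Use Lemma 6(1) with $\ell=K\epsilon^{1/3}$. Since $r>\ell$ on $W$, (4) gives $\tilde p_1>\tilde p_0$ on $W$ when $K$ is a large constant and $\epsilon$ is small.

By Lemma 5 with $c=1/2$, every adversarial Bayes classifier $A$ contains almost every point of $W$. The same holds for $\sigma(A^C)$. Therefore both $\mathbb P_0(A^\epsilon)$ and $\mathbb P_1((A^C)^\epsilon)$ are at least $\mathbb P_0(W^\epsilon)$.

Apply the first bound to $\{\hat\eta>1/2\}$ and the second to $\{\hat\eta\ge1/2\}$. By Theorem 1,

$$2\mathbb P_0(W^\epsilon)\le\mathbb P_0^*(\eta^*>\tfrac12)+\mathbb P_1^*(\eta^*<\tfrac12)=R^\epsilon_*-\operatorname{gap}(\epsilon).$$

As $R^\epsilon_*\le R^\epsilon(\mathcal C)=2\mathbb P_0(\mathcal C^\epsilon)$, we obtain

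$$\operatorname{gap}(\epsilon)\le2\,\mathbb P_0(\mathcal C^\epsilon\setminus W^\epsilon).$$

Points of $\mathcal C^\epsilon\setminus W^\epsilon$ satisfy $r-s+\sqrt2\epsilon>0$. Those with $r\le2\ell$ therefore occupy volume $O(\ell^{2k})$.

If $r>2\ell$, move the point radially to the radii $r'=r+\epsilon/\sqrt2$ and $s'=(s-\epsilon/\sqrt2)_+$. The new point is within distance $\epsilon$, so it lies outside $W$. This gives $r^7(r'-s')\le\ell^8$. It follows that $s'>0$ and

$$0<r-s+\sqrt2\epsilon\le\ell^8/r^7.$$

These points occupy volume at most $C\int_{2\ell}^\infty r^{2k-2}\,\ell^8r^{-7}\,dr=O(\ell^{2k})$. Since $p_0$ is bounded, $\operatorname{gap}(\epsilon)=O(\epsilon^{2k/3})$. ∎

### 5.3 The Surrogate Bound for $k\ge4$

Use Lemma 6(2). We first check that

$$\log(\tilde p_1/\tilde p_0)\ge\rho q/2\quad\text{on }D.\tag{6}$$

If $r\ge8\epsilon/\rho$, this follows directly from (4) and (5). Otherwise, the assumption on $\epsilon$ gives

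$$\frac{k-4}{r^2}+\frac{\epsilon^2}{3r^4}\ge\frac{\rho^2(k-4+\rho^2)}{3\cdot8^4\,\epsilon^2}\ge\frac4{1-\rho^2},$$

so (5) absorbs the negative term in (4).

Let $c=\frac12+z$ with $0\le z\le\frac14$. Symmetry gives $R^\epsilon_c(A)=R^\epsilon_{1-c}(\sigma(A^C))$. Apply Lemma 5 to an arbitrary $A$ with weight $c$, and then to $\sigma((A\cup\mathcal C)^C)$ with weight $1-c$.

The second integrand is nonnegative by (6). The resulting classifier lies between $\mathcal C$ and $\overline{\mathcal C}$, so its weighted risk is $\mathbb P_0(\mathcal C^\epsilon)$ for every weight. Hence

$$R^\epsilon_{c,*}\ge\mathbb P_0(\mathcal C^\epsilon)-\int_D\big(c\,\tilde p_0-(1-c)\tilde p_1\big)_+.\tag{7}$$

At $z=0$, this shows that $R^\epsilon_{1/2,*}=\mathbb P_0(\mathcal C^\epsilon)$. Define $\Delta(z)=R^\epsilon_{1/2,*}-R^\epsilon_{1/2+z,*}$. By symmetry and (1),

$$2\Delta(z)=2R^\epsilon_{1/2,*}-R^\epsilon_{1/2+z,*}-R^\epsilon_{1/2-z,*}=\int\big(z-|\eta^*-\tfrac12|\big)_+d\mathbb P^*=\int_0^zh.\tag{8}$$

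**Upper bound on $\Delta$.** By (6), the integrand in (7) is at most $2z\tilde p_1$. It vanishes unless $q\le10z/\rho$, because $\log\frac c{1-c}\le5z$.

If such a point has radii $(r,s)$, its image under $T_+$ has radii $(R,S)$ with $R\le2r$ and

$$0<R-S-\sqrt2\epsilon\le r-s\le\frac qr\le\frac{20z}{\rho R}.$$

The first inequality is (10) in Appendix D. Under class $+1$, the two radii are independent, $S$ has a bounded density, and $1/R$ is integrable. This event therefore has probability $O(z)$, and so $\Delta(z)\le Cz^2$.

**Lower bound on $\Delta$.** Let $F(t)=\mathbb P_1(r-s\le t)$. Its derivative is a multiple of the convolution of a scaled chi density with a reflected one, so it is positive and Lipschitz. Since $r-s$ is $\sqrt2$-Lipschitz,

$$\begin{aligned}R^\epsilon_c(\{r-s>t\})&\le(1-c)F(\sqrt2\epsilon+t)+cF(\sqrt2\epsilon-t)\\&=R^\epsilon_{1/2,*}-2ztF'(\sqrt2\epsilon)+O(t^2).\end{aligned}$$

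Taking $t$ to be a small multiple of $z$ gives $\Delta(z)\ge z^2/C$, uniformly over the permitted radii.

Since $h$ is non-decreasing and bounded, (8) now yields $z/C\le h(z)\le Cz$ on $[0,\frac12]$ for some $C\ge1$. In particular, the gap is zero.

Finally, let $\delta=z\Psi(2z)$. Lemma 2(1) gives $\Gamma_\phi(\delta)\le(1+C)z$. Lemma 2(2), applied at $z/(2C)$, gives $\Gamma_\phi(\delta)\ge z/(4C^2)$. ∎

## 6 Related Works

**Adversarial Consistency and Surrogate Bounds:** Frank and Niles-Weed (2023) characterize the losses that are consistent for all distributions. Frank (2024a,b) relates the consistency of convex losses to uniqueness of the adversarial Bayes classifier. She gives a one-dimensional example, with discontinuous $\eta$, in which uniqueness fails at all small radii, and she suggests that sufficient regularity might prevent this. Theorem 3 shows that analyticity does not suffice.

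The bounds of Frank (2025) take the law of $\eta^*$ as an input. Our results derive properties of that law from the original densities. Li and Telgarsky (2023) avoid inconsistency by optimizing the threshold, and our lower bounds do not apply to their procedure.

**The Geometry of Adversarial Classifiers:** Bungert et al. (2023) express the adversarial risk through a nonlocal perimeter. Compactness and convergence to the classical perimeter are treated by Cesaroni et al. (2018) and Bungert and Stinson (2024). Lemma 3 is a localized version of that theory.

Pairing points along normals appears in García Trillos and Murray (2022), and Lemma 5 is close to the comparison with balls in Morris et al. (2026). The latter paper proves sharp convergence rates for adversarial Bayes classifiers under a nondegeneracy assumption that excludes saddles on the decision boundary.

**Flat Zones and Minimal Cones:** Atoms of $\eta^*$ are analogous to the flat zones of total variation denoising, which are known to form at extrema (Jalalzai, 2016). Our arguments also cover saddles, where truncating a maximum or minimum gives no information.

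The dimension thresholds come from Simons (1968) and Bombieri et al. (1969). A related phenomenon is the instability of saddle-shaped Allen–Cahn solutions in dimensions two, four and six (see Cabré and Terra, 2010). Lemma 6(2) adapts the method of De Philippis and Paolini (2009). For minimality of the Simons cone with respect to the fractional perimeter, see Novaga and Paolini (2026) and del Pino and Wei (2026).

## 7 Conclusion

Smooth densities and a small radius do not guarantee a vanishing surrogate risk bound for convex losses. When the classes are mirror images in $k\le3$ coordinates, a saddle forces a consistency gap of order at least $\epsilon^{2k/3}$, and neither the exponent nor the range of $k$ can be improved in general.

The gap concerns the worst minimizing sequence, so whether a particular training algorithm encounters it is a separate question. We have not determined whether Theorem 4 holds for $d\ge8$ or whether its exponent is optimal, since Theorem 3 gives sharp information only about the atom at $1/2$. Our proofs also do not cover non-Euclidean attacks.

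## A Proof of Lemma 2

Write $C^*(\eta)=\min(\eta,1-\eta)$. By Lemma 1, $R^\epsilon_*=\int C^*(\eta^*)\,d\mathbb P^*$.

**Part 1.** Set $\kappa=\Psi(2z)$, and define

$$\tilde\phi(\alpha)=\begin{cases}\phi(\alpha)-\kappa&\alpha\le0,\\\min(\phi(\alpha),\phi(0)-\kappa)&\alpha>0.\end{cases}$$

Checking the two possible values of $S_\epsilon(\mathbf 1_{f\le0})(\mathbf z)$ shows that, whenever $\|\mathbf z-\mathbf z'\|\le\epsilon$,

$$S_\epsilon(\phi(f))(\mathbf z)-\kappa S_\epsilon(\mathbf 1_{f\le0})(\mathbf z)\ge\tilde\phi(f(\mathbf z')).$$

The analogous inequality holds for the other class. Therefore

$$R^\epsilon_\phi(f)-\kappa R^\epsilon(f)\ge\int C_{\tilde\phi}(\eta^*,f)\,d\mathbb P^*.$$

For $\alpha\ge0$,

$$C_{\tilde\phi}(\eta,\alpha)\ge\min\{C_\phi(\eta,\alpha)-\kappa(1-\eta),\ \phi(0)-\kappa\}.$$

If $\eta<1/2$, convexity also gives $C_\phi(\eta,\alpha)\ge\phi(0)$. Together with the symmetric argument for $\alpha\le0$, this yields

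$$\begin{aligned}C_{\tilde\phi}(\eta,\alpha)&\ge\min\{C^*_\phi(\eta)-\kappa C^*(\eta),\ \phi(0)-\kappa\}\\&\ge C^*_\phi(\eta)-\kappa C^*(\eta)-\kappa(\tfrac12+z)\mathbf 1_{|\eta-1/2|\le z}.\end{aligned}$$

The last step uses $\phi(0)-C_\phi^*(\eta)\ge\kappa$ for $|\eta-1/2|>z$. Integrate and divide by $\kappa$.

**Part 2.** Let $\alpha_\phi(\eta)$ be the smallest extended-real minimizer of $C_\phi(\eta,\cdot)$. It is non-decreasing (Frank and Niles-Weed, 2024, Lemma 25). By Assumption 1, it has the sign of $\eta-1/2$ when $\eta\ne1/2$.

Let $Z=\{|\hat\eta-\frac12|\le z\}$. Set $f=0$ on $Z$ and $f=\alpha_\phi(\hat\eta)$ elsewhere. This is a non-decreasing function of $\hat\eta$, so Theorem 1 gives

$$R^\epsilon_\phi(f)=\int C_\phi(\eta^*,f)\,d\mathbb P^*\le R^\epsilon_{\phi,*}+\Psi(2z)h(z).$$

Define

$$Y=\big(Z\cap\overline{\{f<0\}}\big)\cup\big(\mathbb Q^d\cap\operatorname{int}Z\big),$$

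and let $f_n$ be $f+\mathbf 1_Y/n$ truncated to $[-n,n]$. Then $\phi(\pm f_n)\le\phi(\pm f)+o(1)$ uniformly, so the excess surrogate risk of $f_n$ is eventually below $\delta$.

The closures of $\{f_n>0\}$ and $\{f_n\le0\}$ both contain $Z$. This is clear on $\operatorname{int}Z$ and on $Z\cap\overline{\{f<0\}}$. Every remaining point of $Z$ lies outside $Y$ and is a limit of points where $f>0$.

Since dilations depend a.e. only on closures,

$$R^\epsilon(f_n)=\mathbb P_1^*(\eta^*\le\tfrac12+z)+\mathbb P_0^*(\eta^*\ge\tfrac12-z)\ge R^\epsilon_*+\tfrac12h(z).$$

The formula for the gap follows from both parts and the right-continuity of $h$. ∎

## B Proof of Lemma 3

Abbreviate $\omega=\omega_n$, $S=S_\omega$, $I=I_\omega$ and $u=\mathbf 1_{E_n}$. Define

$$w_1=\frac{p_1(\mathbf z_n+\ell_n\,\cdot)}{p_1(\mathbf z_n)},\qquad w_0=\frac{c_n}{1-c_n}\,\frac{p_0(\mathbf z_n+\ell_n\,\cdot)}{p_1(\mathbf z_n)}.$$

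On compact sets, $w_1\to1$ uniformly, and $w_0=w_1e^{-2\omega G_n}$ for large $n$.

Integrating over superlevel sets shows that $u$ minimizes $\int\big(w_1(1-Iv)+w_0Sv\big)$ among Borel functions $v$ with values in $[0,1]$. Equivalently, it minimizes $\int(e_n(v)-g_nv)$, where

$$e_n(v)=\frac{w_1(v-Iv)+w_0(Sv-v)}{2\omega}\ge0,\qquad g_n=\frac{w_1-w_0}{2\omega}.$$

Let $\chi\in C^1_c$ take values in $[0,1]$, and set $\tilde u=\chi v+(1-\chi)u$. If primes denote evaluation at a second point, then

$$\tilde u'-\tilde u=\chi(v'-v)+(1-\chi)(u'-u)+(\chi'-\chi)(v'-u').$$

Use this identity to bound $S\tilde u-\tilde u$ and $\tilde u-I\tilde u$. Comparing $u$ with $\tilde u$ then gives

$$\int\chi\,e_n(u)\le\int\chi\,e_n(v)+\int\chi g_n(u-v)+\int\frac{w_0+w_1}2\,S(\|\nabla\chi\|)\,S(|v-u|).\tag{9}$$

**Part 2.** Take $v=1$ and $\operatorname{supp}\chi\subset O$. Near this support, $w_0\le w_1$ eventually and $g_n\to\infty$ uniformly. By (9), $\int\chi g_n(1-u)$ is bounded above, so $\int\chi(1-u)\to0$. Exchanging the classes gives the other case.

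**Part 1.** Now $w_0\to1$ and $g_n\to g$ locally uniformly. Let $Y_n=\{Su\ne Iu\}$. Then

$$e_n(u)\ge\frac{\min(w_0,w_1)}{2\omega}\,\mathbf 1_{Y_n}.$$

Taking $v=0$ in (9) shows that $Y_n$ has measure $O(\omega)$ in each compact set.

Define

$$\bar u=\Big(1-\frac{\operatorname{dist}(\cdot,\{Iu=1\})}{2\omega}\Big)_+.$$

The sets $\{Iu=1\}$ and $\{Su=0\}$ are at distance at least $2\omega$. Hence $\bar u=u$ outside $Y_n$, and $\|\nabla\bar u\|\le\mathbf 1_{Y_n}/(2\omega)$ a.e. Compactness and lower semicontinuity in $BV_{\rm loc}$ give a subsequence with $E_n\to E$ and

$$\int\chi\,d|D\mathbf 1_E|\le\liminf_n\int\chi\,e_n(u).$$

Since $(E_n^C)^\omega\setminus E_n^C\subset Y_n$, we also have $(E_n^C)^\omega\to E^C$.

For smooth $v$, locally uniformly,

$$e_n(v)\to\|\nabla v\|\qquad\text{and}\qquad S(|v-u|)\le|v-u|+\mathbf 1_{Y_n}+o(1).$$

Passing to the limit in (9) therefore yields

$$\int\chi\,d|D\mathbf 1_E|\le\int\chi\|\nabla v\|+\int\chi g(\mathbf 1_E-v)+\int\|\nabla\chi\|\,|v-\mathbf 1_E|.$$

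Let $v$ run through mollifications of $\mathbf 1_F$ to obtain (2). The restriction $\chi\le1$ is removed by scaling. ∎

## C Proof of Lemma 4

**Part 1.** Taking $F=\emptyset$ in (2) bounds the perimeters of the $E_n$ on compact sets. A subsequence therefore converges, and (2) passes to the limit by lower semicontinuity.

**Part 2.** Fix $t>0$ and let $H=\{g>t\}$. This set is $0$-minimal. The claim is immediate if $H$ is empty or all of $\mathbb R^d$. Otherwise, let $\boldsymbol\nu$ be its inner normal. Then

$$\int\chi\,d|D\mathbf 1_H|=\int\chi\,\boldsymbol\nu\cdot dD\mathbf 1_F-\int(\mathbf 1_H-\mathbf 1_F)\,\boldsymbol\nu\cdot\nabla\chi,$$

which implies (2) with $g=0$.

Let $E$ be $g$-minimal. Compare $E$ with $E\cup H$, compare $H$ with $E\cap H$, and add the two inequalities. Since

$$|D\mathbf 1_{E\cup H}|+|D\mathbf 1_{E\cap H}|\le|D\mathbf 1_E|+|D\mathbf 1_H|,$$

we obtain

$$t\int_{H\setminus E}\chi\le2\int_{H\setminus E}\|\nabla\chi\|.$$

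By approximation, this holds for $\chi=\exp(-\frac t4\sqrt{1+\|\mathbf w\|^2})$, which forces $|H\setminus E|=0$. Letting $t\downarrow0$ gives $\{g>0\}\subset E$ a.e. Apply the same argument to the $(-g)$-minimal set $E^C$, and note that $\{g=0\}$ is null. ∎

## D Proof of Lemma 6

### D.1 The Case $m=8$

**Admissibility.** Cut off $V$ inside the ball of radius $\ell/2$, making it smooth and $C/\ell$-Lipschitz with $\|V\|\le1$. When $\epsilon/\ell$ is small, $\operatorname{id}+tV$ is a diffeomorphism with positive Jacobian for all $|t|\le\epsilon$.

Fix a point $\mathbf w$ with signed distance $t_0$ to $\partial W$, taken positive inside $W$. Let $\mathbf z(t)=(\operatorname{id}+tV)^{-1}(\mathbf w)$. We claim that, for $|t|\le\epsilon$, the point $\mathbf z(t)$ lies in $W$ exactly when $t<t_0$.

If $|t_0|>\epsilon$, this follows from $\|\mathbf z(t)-\mathbf w\|\le\epsilon$. Otherwise $\mathbf z(t_0)$ is a nearest boundary point, because $V$ is the inner normal on $\partial W$. With $\psi=r^8-s^8$,

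$$\frac d{dt}\psi(\mathbf z(t))=-\|\nabla\psi\|\ V\cdot(I+tDV)^{-1}V<0,$$

which proves the claim. Thus $T_\pm(W)=\{t_0>\pm\epsilon\}$, and the pair is admissible.

**The Jacobians.** Since $V$ is homogeneous of degree zero, $\log(J_+/J_-)$ is a smooth function of $\epsilon/\|\mathbf z\|$ and $\mathbf z/\|\mathbf z\|$ when the first argument is small. It vanishes when that argument is zero.

It also vanishes when $r=s$. At such a point, an orthogonal map exchanging the two factors fixes $\mathbf z$ and reverses the sign of $\psi$. Hence $DV(\mathbf z)$ is conjugate to $-DV(\mathbf z)$.

Zero is a regular value of $q$ on the unit sphere. Therefore

$$\Big|\log\frac{J_+}{J_-}\Big|\le C\,\frac{\epsilon}{\|\mathbf z\|}\,\frac{|q|}{\|\mathbf z\|^2},$$

which gives the stated estimate. ∎

### D.2 The Case $m=4$

On $\mathcal C$, set

$$\tau=\frac sr,\qquad t=\tau^2,\qquad a=(1+\tau^6)^{-1/2},\qquad b=\tau^3a,\qquad\alpha=\frac ar.$$

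Then $V=(\alpha\mathbf u,-t\alpha\mathbf v)$ and $D=\{\tau<1,\ r>\epsilon a\}$. On $D$, the maps $T_\pm$ preserve the directions of $\mathbf u$ and $\mathbf v$, and they send the radii to $(r\pm\epsilon a,\ s\mp\epsilon b)$.

Differentiating in $\tau$ gives $\tau a'+b'=\lambda a$, where

$$\lambda=\frac{3t(1-t)}{1-t+t^2}\le\min\{1,\ 3(1-t),\ 4t(1-t)\}.$$

The three bounds follow from $(2t-1)^2\ge0$, $(1-t)^2\ge0$ and $1-t+t^2\ge3/4$, respectively.

**The Jacobians.** The eigenvalues of $DV$ are $\alpha$ and $-t\alpha$, each with multiplicity $k-1$, together with $0$ and $-\lambda\alpha$ in the radial plane. Since $\epsilon\alpha<1$,

$$J_\pm=(1\pm\epsilon\alpha)^{k-1}(1\mp\epsilon t\alpha)^{k-1}(1\mp\epsilon\lambda\alpha)>0,$$

and

$$\log\frac{J_+}{J_-}=2\sum_{n\text{ odd}}\frac{(\epsilon\alpha)^n}{n}\big[(k-1)(1-t^n)-\lambda^n\big].$$

Each bracket is at least $(k-4)(1-t)\ge0$. For $n=3$, it is also at least

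$$3(1-t^3)-4t(1-t)\ge2(1-t).$$

Keep the terms $n=1$ and $n=3$. Using $1-t=q/r^2$ and $\alpha\ge1/(\sqrt2r)$ gives (5).

**The image of $T_+$.** The image radii $(R,S)$ satisfy

$$R-S=r(1-\tau)+\epsilon(a+b)>\epsilon a(2-\tau+\tau^3)\ge\sqrt2\epsilon.\tag{10}$$

The last inequality follows from

$$(2-\tau+\tau^3)^2-2(1+\tau^6)=(2-\tau^2)(1-\tau)^2+\tau^3(2-\tau-\tau^3)\ge0.$$

As $r-s$ is $\sqrt2$-Lipschitz, $T_+(D)$ is disjoint from $(\mathcal C^C)^\epsilon$.

**Injectivity of $T_+$.** A preimage of a point with radii $(R,S)$ is determined by a solution $\tau$ of

$$\tau(R-\epsilon a)-\epsilon b=S$$

in the interval $\{\tau\in[0,1):2\epsilon a(\tau)<R\}$. On that interval, the left side has derivative $R-\epsilon a(1+\lambda)>0$. There is therefore at most one solution.

**The image of $T_-$.** Let $R,S>0$ with $R-S>-\sqrt2\epsilon$. The continuous function $\tau(R+\epsilon a)+\epsilon b$ equals $0$ at $\tau=0$ and $R+\sqrt2\epsilon$ at $\tau=1$. It thus equals $S$ at some $\tau\in(0,1)$.

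The radii $r=R+\epsilon a$ and $s=\tau r$ then give a preimage in $D$. Since

$$T_-(D)\subset\mathcal C^\epsilon\subset\{r-s>-\sqrt2\epsilon\},$$

these three sets agree almost everywhere. ∎
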